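# Generalized controller forms for exactly controllable linear hyperbolic systems in one space dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear hyperbolic systems on an interval with nonvanishing velocities, bounded in-domain coupling, an optional boundary ODE and any number of independent boundary inputs. Such a system is shown to be exactly controllable if and only if it has a generalized hyperbolic controller form (HCF) with input predictions. Equivalently, static state feedback reduces it to one transport equation and one integrator chain, driven by a single input. Full actuation, distinct velocities and commensurate transport times are not required. As a consequence, decoupled error dynamics can be assigned. For two inputs, the possible lengths of the HCF are determined up to one endpoint. Feedback is understood in the sense of well-posed linear systems. The HCF kernels act boundedly on $L^2$ but are not shown to be measures, and one step of the construction is probabilistic.

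## I. Introduction

For linear ordinary differential equations (ODEs), controllability, flatness and the existence of a controller form are the same property [1], [2]. Moreover, static feedback makes every controllable system controllable from one input [3], which leads directly to pole assignment [4]. For hyperbolic single-input systems, Russell [5] identified a boundary-actuated transport equation as the counterpart of the integrator chain. This hyperbolic controller form (HCF) was linked to flatness and extended to boundary ODEs in [6].

Less is known for several inputs. Systems without in-domain coupling are treated in [7] and, with a boundary ODE, in [8], where generalized forms containing input predictions are introduced. Schmidt, Gehring and Irscheid [9] derive such a form for a Timoshenko beam and state, without proof, that the concept extends to general hyperbolic systems. Gehring [10] obtains a strict-feedback form and a flat output for exactly controllable heterodirectional systems. The constructions in [8]–[10] need one input for each characteristic entering at the actuated boundary. For fewer inputs there are controllability criteria [11] and dynamic stabilizing controllers [12], but to our knowledge no general controller form.

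This paper treats arbitrary independent boundary inputs, nonvanishing velocities and bounded coupling. It proves three results.

- Exact controllability is necessary and sufficient for a generalized HCF with $L^2$-bounded kernels (Theorem 1).
- The lengths of an HCF add up to the total transport time $\tau$, and the largest is at least the minimal control time $T_{\min}$. For two inputs, every value in $(T_{\min},\tau)$ occurs as the larger length (Theorem 2). This is a counterpart of Rosenbrock's theorem [13].
- Heymann's lemma [3] holds (Theorem 3). Hence Russell's single-input spectral assignment carries over to these multi-input systems (Theorem 4).

The exponential solutions of the system form a vector bundle over $\mathbb C$, as in [14] for ODEs. The main task is to find outputs that are uniformly independent on this bundle. A genericity argument alone does not achieve this, because near-dependencies can recur at arbitrarily high frequencies. We add small perturbations localized in frequency, an idea borrowed from quantitative transversality [15], and select them with the Lovász local lemma [16]. The outcome resembles Treil's stable rank theorem [18], with the additional requirement that the outputs have no memory. The corona theorem [17], also used in [12], then supplies the last component of a flat output.

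Section II specifies the system class and the notion of an HCF. A flat output is constructed in Section III and yields the HCF in Section IV. Section V covers feedback design, and Section VI gives two examples.

*Notation:* We write $a\lesssim b$ if $a\le cb$ with a constant $c$, and $a\asymp b$ if also $b\lesssim a$. A *strip* is a set $|\operatorname{Re}s|\le R$. The two-sided Laplace transform is $\hat g$. By the Paley–Wiener theorem, an entire function bounded by a polynomial times $\max(|e^{-as}|,|e^{-bs}|)$ is the transform of a distribution supported in $[a,b]$. A *kernel* is a real, compactly supported distribution with bounded Fourier transform. Convolution with a kernel is bounded on $L^2$.

## II. Problem statement

Consider the real system

$$\partial_t x(z,t)=\Lambda(z)\partial_z x(z,t)+A(z)x(z,t),\qquad z\in(0,1),\tag{1a}$$

$$x^{\rm in}(t)=Qx^{\rm out}(t)+C\xi(t)+Bu(t),\tag{1b}$$

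$$\dot\xi(t)=F\xi(t)+Gx^{\rm out}(t)+Hu(t),\tag{1c}$$

with $x\in\mathbb R^N$, $\xi\in\mathbb R^n$, $n\ge0$, and $u\in\mathbb R^m$. Throughout, we assume that

- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ is Lipschitz and no $\lambda_j$ vanishes,
- $A\in L^\infty$,
- $\operatorname{rank}B=m\ge1$.

The parts $x^-$ and $x^+$ collect the components with $\lambda_j>0$ and $\lambda_j<0$. The boundary values are $x^{\rm in}=(x^-(1),x^+(0))$ and $x^{\rm out}=(x^-(0),x^+(1))$. Networks fit into (1) once each edge is mapped to $[0,1]$. The transport times are $\tau_j=\int_0^1 dz/|\lambda_j|$. Their sums over the two parts are $\tau^\mp$, and $\tau=\tau^-+\tau^+$.

The state is $X=(x,\xi)\in\mathcal X=L^2(0,1)^N\times\mathbb R^n$. The method of characteristics (cf. [19]) gives a unique solution for every $X(0)$ and $u\in L^2_{\rm loc}$, and

$$\sup_{[0,T]}\|X(t)\|+\|x^{\rm out}\|_{L^2(0,T)}\le c_T\big(\|X(0)\|+\|u\|_{L^2(0,T)}\big).\tag{2}$$

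A solution on $\mathbb R$ is *from rest* if it vanishes for all sufficiently negative $t$.

Let $\Phi_T:L^2(-T,0)^m\to\mathcal X$ map $u$ to $X(0)$ when $X(-T)=0$, and let $\mathcal R_T$ be its range. The system is *exactly controllable* if $\mathcal R_T=\mathcal X$ for some $T$. Any two states can then be joined by a control that depends linearly and boundedly on them. In particular, every solution on $[0,\infty)$ extends to one from rest. Set

$$T_{\min}=\inf\{T:\mathcal R_T=\mathcal X\},\qquad T_{\rm inj}=\sup\{T:\Phi_T\text{ is bounded below}\}.$$

**Definition 1.** An *output* is a linear map from solutions on $[0,\infty)$ to functions $y\in L^2_{\rm loc}[0,\infty)$ that commutes with time shifts and satisfies

$$\|y\|_{L^2(0,T)}\le c_T\big(\|X(0)\|+\|u\|_{L^2(0,T)}\big)\quad\text{for all }T>0.\tag{3}$$

It has *dead time* $\ell$ if $X(0)=0$ implies $y=0$ on $(0,\ell)$. A *static feedback* is a vector $v$ of $m$ outputs such that, for $X(0)=0$, the map $u\mapsto v$ is invertible on every $L^2(0,T)^m$. Then $v$ can serve as a new input.

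These are the usual notions for well-posed linear systems [20]. An output has no memory, since its values on any interval are determined by $X$ and $u$ on that interval. It has dead time $\ell$ exactly when $y(\cdot+\ell)$ is again an output.

Write $\mathcal Y(J)=H^n(J)\times L^2(J)^{m-1}$.

**Definition 2.** A *generalized HCF* with lengths $\ell_1,\dots,\ell_m>0$ consists of outputs $y_1,\dots,y_m$, a static feedback $v$, and kernels $g_j$ supported in $[-\ell_1,\ell_j]$, $j=2,\dots,m$, with the following properties.

(a) The output $y$ is flat. That is, it maps the solutions on $[0,\infty)$ bijectively onto $\mathcal Y_{\rm loc}[0,\infty)$, and for some $T_0$ and all $T>0$,

$$\|X(0)\|+\|u\|_{L^2(0,T)}\le c_T\|y\|_{\mathcal Y(0,T+T_0)}.\tag{4}$$

(b) The HCF state $\eta_i(\theta,t)=y_i(t+\theta)$, $\theta\in(0,\ell_i)$, satisfies

$$\partial_t\eta_i=\partial_\theta\eta_i,\qquad i=1,\dots,m,\tag{5a}$$

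$$\eta_j(\ell_j,t)=v_j(t),\qquad j=2,\dots,m,\tag{5b}$$

$$\partial_\theta^n\eta_1(\ell_1,t)=v_1(t)+\sum_{j\ge2}(g_j*v_j)(t).\tag{5c}$$

In (5c), a delayed value $v_j(t-\theta)$ is the state value $\eta_j(\ell_j-\theta,t)$. All other values are input predictions of at most $\ell_1$. The first subsystem is a transport equation followed by $n$ integrators. For $m=2$ and $n=0$, this is the structure found in [9], with the indices interchanged.

The HCF is constructed in three steps:

1. Outputs are identified with bounded holomorphic functionals on the exponential solutions.
2. Uniformly independent outputs $y_2,\dots,y_m$ with prescribed dead times are selected.
3. They are completed to a flat output and to a static feedback.

## III. Flatness-based parametrization

In this section, (1) is assumed to be exactly controllable.

### A. Preliminary transformations

**Lemma 1.** One has $T_{\rm inj}>0$ and $\operatorname{rank}[Q\;\;B]=N$.

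The proof is in the Appendix. By the rank condition, $Q+BK$ is invertible for some $K$. Replacing $u$ by $Kx^{\rm out}+u$ preserves the form (1). By (2), it also preserves $T_{\min}$, $T_{\rm inj}$ and the notions in Definitions 1 and 2. We therefore assume that $Q$ is invertible.

Then (1b) can be solved for $x^{\rm out}$, so the time-reversed system is also of the form (1) and exactly controllable. It has the same $T_{\rm inj}$. Indeed, $\Phi_T$ is bounded below exactly when all solutions satisfy the symmetric estimate $\|u\|_{L^2(0,T)}\lesssim\|X(0)\|+\|X(T)\|$.

### B. Exponential solutions and outputs

Let $E_s$ be the space of all $w=(\varphi,\xi,b)$ such that $e^{st}w$ is a complex solution $(x,\xi,u)$ of (1). We use the Euclidean norm $|w|=|(\varphi^{\rm out},\xi,b)|$. Let $\Psi(z,s)$ solve $\Lambda\Psi'=(s-A)\Psi$ with $\Psi(0,s)=I$. In the coordinates $(\varphi(0),\xi,b)$, the space $E_s$ is the kernel of the entire matrix

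$$P(s)=\begin{bmatrix}\Psi^{\rm in}-Q\Psi^{\rm out}&-C&-B\\-G\Psi^{\rm out}&s-F&-H\end{bmatrix}.$$

Given functionals $h_1,\dots,h_m\in E_s^*$, extend them to row vectors and put

$$\Delta(h_1,\dots,h_m)=e^{-\tau^-s}\det\operatorname{col}\big(P(s),h_1,\dots,h_m\big).$$

The value does not depend on the extensions.

**Lemma 2.**

(a) $\dim E_s=m$ for all $s$. For each strip there is a radius such that every disc of that radius centered in the strip carries a holomorphic basis of $E_s$. These bases and their dual bases are uniformly bounded.

(b) There is $R$ such that $|w|\asymp|b|$ for $|\operatorname{Re}s|\ge R$. For all $s$, $\|(\varphi,\xi)\|\lesssim(1+|\operatorname{Re}s|)^{-1/2}|w|$.

(c) For an orthonormal basis $(w_j)$ of $E_s$, uniformly in $s\in\mathbb C$,

$$|\Delta(h_1,\dots,h_m)|\asymp\omega(s)\,|\det(h_iw_j)|,\qquad \omega(s)=(1+|s|)^n\max(1,|e^{-\tau s}|).$$

This is also proved in the Appendix.

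A *symbol* is a holomorphic family of functionals $h[s]\in E_s^*$, $s\in\mathbb C$. Its conjugate is defined by $h^\#[s]w=\overline{h[\bar s]\bar w}$, and $h$ is *real* if $h^\#=h$.

**Lemma 3.** Outputs correspond bijectively to real symbols that are bounded on $\mathbb C$. The output $y$ maps $e^{st}w$ to $e^{st}y[s]w$.

*Proof.* By shift invariance, an output maps $e^{st}w$ to a multiple of $e^{st}$. This defines a real symbol. It is bounded by (3), Lemma 2(b) and $\|e^{st}\|_{L^2(0,1)}\gtrsim(1+|\operatorname{Re}s|)^{-1/2}$.

Take a solution from rest with compactly supported input. For large $\operatorname{Re}s$, its transform $\hat w(s)$ lies in $E_s$. Integrating its translates against $e^{-sa}\,da$ gives the solution $e^{st}\hat w(s)$, so

$$\hat y(s)=y[s]\hat w(s).\tag{6}$$

Thus the symbol determines the output.

Conversely, let $h$ be a bounded real symbol. For $\operatorname{Re}s>R$, it is a bounded holomorphic function times $b$. It therefore defines a causal, time-invariant map $u\mapsto y$ on solutions from rest, which is bounded on finite intervals. If the solution is supported in $[-T,0]$, then $\hat y=h\hat w$ is entire and $|\hat y|\lesssim|\hat w|$. By Paley–Wiener, $y=0$ for $t>0$. Hence, in general, $y|_{t>0}$ depends only on $X(0)$ and $u|_{t>0}$. Reaching $X(0)$ with a control of norm $\lesssim\|X(0)\|$ gives (3). ∎

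From now on, outputs are identified with their symbols. By (6), multiplication by $s$ is differentiation, and multiplication by $e^{\ell s}$ is prediction. An output $y$ has dead time $\ell$ exactly when $e^{\ell s}y$ is bounded. A vector of $m$ outputs is a static feedback if its symbol has a bounded inverse on a right half-plane.

### C. Outputs with prescribed dead times

**Lemma 4.** Let $0<\ell<T_{\rm inj}$.

(a) There is a vector $Y$ of $m$ outputs with dead time $\ell$ such that, uniformly in $\operatorname{Im}s$,

$$e^{\ell s}Y[s]w=b+o(|b|)\quad(\operatorname{Re}s\to+\infty),\qquad Y[s]w=b+o(|b|)\quad(\operatorname{Re}s\to-\infty).$$

(b) On every strip, $\operatorname{dist}((\varphi,\xi),\mathcal R_\ell)\gtrsim|w|$ for $w\in E_s$.

(c) $m\ell\le\tau$.

*Proof.* Choose $\varepsilon>0$ with $T=\ell+3\varepsilon<T_{\rm inj}$.

(a) Let $\mathcal L$ be a bounded left inverse of $\Phi_T$, and set

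$$Y^+(t)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\big(\mathcal LX(t+a)\big)(-\ell-a)\,da.$$

By Cauchy–Schwarz and Fubini, $\|Y^+\|_{L^2(t_0,t_1)}\lesssim\|X\|_{L^2(t_0+\varepsilon,t_1+2\varepsilon)}$. If the solution vanishes for $t\le0$, then $(\mathcal LX(t))(\theta)=u(t+\theta)$ for $t\le T$. Hence $Y^+(t)=u(t-\ell)$ for $t<\ell+\varepsilon$.

These two facts show that $Y^+$ is an output with dead time $\ell$. They also show that $Y^+(\cdot-\varepsilon)$ is an output, and that $Y^+(\cdot+\ell)-u$ has dead time $\varepsilon$. Thus the symbols $e^{-\varepsilon s}Y^+$ and $e^{\varepsilon s}(e^{\ell s}Y^+-b)$ are bounded.

The time-reversed system has the same exponential solutions, with $s$ replaced by $-s$ and with equivalent norms. It therefore yields a real symbol $Y^-$ for which

$$Y^-,\qquad e^{-\ell s}Y^-,\qquad e^{\varepsilon s}Y^-,\qquad e^{-\varepsilon s}(e^{-\ell s}Y^--b)$$

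are bounded. Then $Y=Y^++e^{-\ell s}Y^-$ has the required properties.

(b) Write $(\varphi,\xi)=\Phi_\ell u_0+r$. Consider the solution that equals $e^{st}w$ for $t\le-\ell$, has the input $e^{st}b-u_0$ on $(-\ell,0)$, and has zero input afterwards. It satisfies $X(0)=r$. The solution $X(t+\varepsilon)-e^{\varepsilon s}X(t)$ vanishes at $t=-\ell-\varepsilon$ and is $O(\|r\|)$ at $t=0$. Since $\ell+\varepsilon<T_{\rm inj}$,

$$\|u(\cdot+\varepsilon)-e^{\varepsilon s}u\|_{L^2(-\ell-\varepsilon,0)}\lesssim\|r\|.$$

Starting from $u=0$ for $t>0$ and going back in steps of $\varepsilon$ gives $\|u\|_{L^2(-\ell-\varepsilon,0)}\lesssim\|r\|$. This bounds first $b$, then $u_0$, and then $(\varphi,\xi)$. On a strip, $\Psi^{\pm1}$ are bounded, so $|w|\lesssim\|r\|$.

(c) By (a) and Lemma 2(c), $\Delta(Y)$ is a nonzero entire function with $|\Delta(Y)|\lesssim\omega(s)\min(1,|e^{-m\ell s}|)$. If $m\ell>\tau$, then $e^{\tau s}\Delta(Y)$ is a polynomial that tends to zero as $s\to+\infty$. This is impossible. ∎

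Fix any $\ell_2,\dots,\ell_m\in(0,T_{\rm inj})$ and put $\ell_1=\tau-\sum_{j\ge2}\ell_j$. By Lemma 4(c), $\ell_1>0$.

The next lemma is the central step. It uses the *local lemma* [16]: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others, and if $ep(d+1)\le1$, then with positive probability none of them occurs.

**Lemma 5.** Let $m\ge2$. There are outputs $y_2,\dots,y_m$ with dead times $\ell_2,\dots,\ell_m$ such that the map

$$\big(\max(1,|e^{\ell_js}|)\,y_j[s]\big)_{j\ge2}:E_s\to\mathbb C^{m-1}$$

has smallest singular value $\sigma(s)\ge c>0$ for all $s\in\mathbb C$.

*Proof.* A perturbation $h$ of $y_j$ is measured by $\sup_s\max(1,|e^{\ell_js}|)|h[s]|$. Small perturbations change $\sigma$ uniformly little. A lower bound obtained in one step therefore survives the later steps.

*Step 1: large real parts.* Take for $y_j$ the $j$th component of $Y$ from Lemma 4(a), with $\ell=\ell_j$. By Lemma 2(b), $\sigma$ is bounded below outside some strip $S$.

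*Step 2: localized symbols.* Let $\ell_0=\max_{j\ge2}\ell_j$ and $\ell_0<\ell<T_{\rm inj}$. Choose $\rho\in C_c^\infty(\ell_0-\ell,0)$ with $\hat\rho(0)=1$.

For $s_0\in S$, Lemma 4(b) provides a complex operator $\Gamma:\mathcal X\to\mathbb C^m$ of norm $\lesssim1$ that vanishes on $\mathcal R_\ell$ and for which $w\mapsto\Gamma(\varphi,\xi)$ is unitary on $E_{s_0}$. Along solutions, $\Gamma X(t+\ell)$ is a bounded function of $X(t)$ alone. Consequently, the vector symbol $p_{s_0}[s]w=\hat\rho(s-s_0)\Gamma(\varphi,\xi)$ satisfies

$$\max(1,|e^{\ell_0s}|)\,|p_{s_0}[s]|\lesssim(1+|s-s_0|)^{-3}\tag{7}$$

for all $s\in\mathbb C$ and $s_0\in S$. By Lemma 2(a) and Cauchy's estimate, $p_{s_0}[s]$ has a uniformly bounded inverse for $|s-s_0|\le r$. Here $r>0$ is fixed and less than half the radius in Lemma 2(a).

By (7), $p_{s_0}^\#[s]$ is small on this disc if $\operatorname{Im}s_0$ is large. Hence there is $\Omega>r$ such that the real-linear map

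$$\mathbb C^{(m-1)\times m}\ni Z\mapsto Zp_{s_0}[s]+\bar Zp^\#_{s_0}[s]\tag{8}$$

has a uniformly bounded inverse for $\operatorname{Im}s_0\ge\Omega$ and $|s-s_0|\le r$.

*Step 3: bounded frequencies.* Let $S_0=\{s\in S:|\operatorname{Im}s|\le\Omega\}$. The components of finitely many $p_{s_0}$ span $E_s^*$ for all $s$ near $S_0$. For each such component $p$, take the real symbols $p+p^\#$ and $i(p-p^\#)$, as well as their products with $s$. All of them have dead time $\ell_0$. Their real span is $E_s^*$ for nonreal $s$, and the space of real functionals for real $s$.

Add real linear combinations of these symbols to the $y_j$, with coefficient vector $a\in\mathbb R^M$. The rank-deficient $(m-1)\times m$ matrices form finitely many manifolds. Their real codimension is at least 4 in the complex case and at least 2 in the real case. So the pairs $(s,a)$ with $s\in S_0$ and $\sigma(s)=0$ lie in manifolds of dimension at most $M+2-4$ or $M+1-2$. Their projection to $\mathbb R^M$ has measure zero. For a small $a$ outside this set, $\sigma$ is bounded below on the compact set $S_0$.

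*Step 4: high frequencies.* Cover $\{s\in S:\operatorname{Im}s\ge\Omega\}$ by closed discs $D_k$ of radius $r$. Take their centers $s_k$ in this set, with boundedly many per unit height. Let $Z_k$ be independent and uniformly distributed in the closed unit ball of $\mathbb C^{(m-1)\times m}$. Add to $(y_2,\dots,y_m)$ the real symbol

$$\delta\sum_k\big(Z_kp_{s_k}+\bar Z_kp^\#_{s_k}\big).\tag{9}$$

By (7), the series converges locally uniformly and is a perturbation of size $O(\delta)$ for every choice of the $Z_k$. Fix $\delta>0$ so small that the bounds of Steps 1 and 3 persist.

For a large number $L$, keep in (9) only the terms whose centers lie within distance $L$ of $s_k$. Let $M_k(s)$ be the matrix of the resulting $m-1$ outputs in the holomorphic basis on $D_k$. By (7), the omitted terms are $O(L^{-2})$ on $D_k$. By Cauchy's estimate, $M_k$ is bounded and Lipschitz, uniformly in $k$, $L$ and the random variables. Let $\mathcal E_k$ be the event that the smallest singular value of $M_k(s)$ is less than $1/L$ for some $s\in D_k$.

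Fix $s\in D_k$ and all variables except $Z_k$. By (8), $M_k(s)$ has a uniformly bounded probability density. If its smallest singular value is $O(1/L)$, then one row lies within $O(1/L)$ of the span of the other $m-2$ rows. This span has real codimension at least 4, so the probability is $O(L^{-4})$. A $1/L$-net of $D_k$ has $O(L^2)$ points. Hence

$$\mathbb P(\mathcal E_k)=O(L^{-2}).$$

Each $\mathcal E_k$ shares variables with only $O(L)$ other events. For large $L$, the local lemma therefore shows that any finite number of these events can be avoided. They are open subsets of a compact product of balls, so all of them can be avoided at once.

For such a choice, the full matrix has smallest singular value at least $1/L-O(L^{-2})\ge1/(2L)$ on every $D_k$. The lower half-plane follows by conjugation. ∎

### D. Derivation of the parametrization

Put $v_j=e^{\ell_js}y_j$ for $j\ge2$. These are outputs. Define the entire section $f(s)\in E_s$ by

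$$hf(s)=\Delta(h,v_2[s],\dots,v_m[s])\quad\text{for all }h\in E_s^*.$$

This definition includes the case $m=1$. By Lemmas 2(c) and 5, $f$ spans the common null space of $v_2,\dots,v_m$, and

$$|f(s)|\asymp\omega(s)\prod_{j\ge2}\min(1,|e^{\ell_js}|)=(1+|s|)^n\max(1,|e^{-\ell_1s}|).\tag{10}$$

**Lemma 6.** For $\theta\in\{0,\ell_1\}$, there is a real symbol $k_\theta$ with $k_\theta f=e^{-\theta s}$ and $|k_\theta[s]|\lesssim(1+|s|)^{-n}$ on $\mathbb C$.

*Proof.* The corona theorem [17] states that a holomorphic column vector on a half-plane whose norm is bounded above and away from zero has a bounded holomorphic left inverse. Write $f$ in the coordinates $(\varphi^{\rm out},\xi,b)$. By (10), the theorem applies to $(s+2)^{-n}f$ on $\operatorname{Re}s>-1$ and to $(s-2)^{-n}e^{\ell_1s}f$ on $\operatorname{Re}s<1$. We obtain holomorphic functionals $k^\pm$ on $\pm\operatorname{Re}s>-1$ with

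$$k^\pm f=e^{-\theta s},\qquad |k^\pm|\lesssim(1+|s|)^{-n}.$$

Their difference annihilates $f$. So $k^+-k^-=\sum_{j\ge2}c_jv_j$ for $|\operatorname{Re}s|<1$. By Lemma 5, the $c_j$ are holomorphic and $O((1+|s|)^{-n})$.

Choose $\rho_j\in C_c^\infty(0,\ell_j)$ with $\hat\rho_j(0)=1$, and put

$$I_{j,a}(s)=\frac1{2\pi i}\int_{a-i\infty}^{a+i\infty}c_j(\zeta)\frac{\hat\rho_j(s-\zeta)}{s-\zeta}\,d\zeta,\qquad c_j^+=I_{j,-3/4},\qquad c_j^-=e^{\ell_js}I_{j,3/4}.$$

We have $|\hat\rho_j(s)|\lesssim(1+|s|)^{-n-1}\max(1,|e^{-\ell_js}|)$ and $1+|s|\le(1+|\zeta|)(1+|s-\zeta|)$. Thus $c_j^\pm$ is holomorphic and $O((1+|s|)^{-n})$ on $\pm\operatorname{Re}s>-1/2$.

On the overlap, Cauchy's formula gives $c_j=c_j^+-e^{-\ell_js}c_j^-$. Therefore

$$k^+-\sum_{j\ge2} c_j^+v_j=k^--\sum_{j\ge2} c_j^-y_j$$

there. The two sides define a symbol $k$ on $\mathbb C$ with the required bound and with $kf=e^{-\theta s}$. Take $k_\theta=(k+k^\#)/2$. ∎

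Set $y_1=k_{\ell_1}$ and $v_1=s^nk_0$. Then $v_1$ and $y_1,\dot y_1,\dots,y_1^{(n)}$ are outputs, and

$$\Delta(y_1,\dots,y_m)=e^{-\tau s},\qquad\Delta(v_1,\dots,v_m)=s^n.\tag{11}$$

**Lemma 7.** The output $y$ is flat, with $T_0=\tau$ in (4).

*Proof.* By (11), $y_1[s],\dots,y_m[s]$ form a basis of $E_s^*$. The dual basis $d_1(s),\dots,d_m(s)$ is entire. Apply Lemma 2(c) and Cramer's rule to the bounded functionals $(1+|s|)^ny_1,y_2,\dots,y_m$. This gives

$$|d_1(s)|\lesssim(1+|s|)^n\max(1,|e^{\tau s}|),\qquad|d_j(s)|\lesssim\max(1,|e^{\tau s}|)\quad(j\ge2).$$

By Lemma 2(b) and Paley–Wiener, $d_i$ is the transform of an $\mathcal X\times\mathbb R^m$-valued distribution $W_i$ supported in $[-\tau,0]$. For test functions $y_i$, comparison of transforms for large $\operatorname{Re}s$ shows that

$$(X,u)=\sum_iW_i*y_i\tag{12}$$

is a solution from rest with output $y$.

By Plancherel's theorem, $\|u\|_{L^2}\lesssim\|y\|_{\mathcal Y(\mathbb R)}$. So (12) extends to all $y\in\mathcal Y_{\rm loc}(\mathbb R)$ that vanish for large negative $t$. Every solution from rest arises in this way, because the transfer matrices of $u\mapsto y$ and $y\mapsto u$ are inverse to each other.

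The solution (12) on $[0,T]$ depends only on $y|_{(0,T+\tau)}$. Solutions on $[0,\infty)$, and elements of $\mathcal Y_{\rm loc}[0,\infty)$, can be extended to the left so that they eventually vanish. Together with (2), this proves the bijection and (4). ∎

## IV. Hyperbolic controller form (HCF)

**Theorem 1 (HCF).** Under the assumptions of Section II, system (1) has a generalized HCF if and only if it is exactly controllable. In that case $T_{\rm inj}>0$, and an HCF exists for all $\ell_2,\dots,\ell_m\in(0,T_{\rm inj})$ with $\ell_1=\tau-\sum_{j\ge2}\ell_j$.

*Proof.* Let the system be exactly controllable, and take $y$ and $v$ from Section III. Lemma 7 gives flatness. By (11) and Lemma 2(c), $v$ has a bounded inverse on a right half-plane, so it is a static feedback. Equations (5a) and (5b) hold by construction.

The symbol $s^ne^{\ell_1s}y_1-v_1$ annihilates $f$. Hence it equals $\sum_{j\ge2}\hat g_jv_j$ with entire functions $\hat g_j$. Its norm is $\lesssim\max(1,|e^{\ell_1s}|)$, so Lemma 5 gives

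$$|\hat g_j(s)|\lesssim\max(|e^{\ell_1s}|,|e^{-\ell_js}|).$$

Thus $g_j$ is a kernel supported in $[-\ell_1,\ell_j]$, and (5c) holds.

Conversely, let $y$ be flat. Take a solution with any prescribed $X(0)$, and extend its output so that it vanishes for $t<-1$. The corresponding solution has the same $X(0)$. By (4), it vanishes at $t=-T_0-2$. Hence the system is exactly controllable. ∎

As in [9], the map between the original state and the HCF state involves future inputs. Let $\mathcal H=H^n(0,\ell_1)\times\prod_{j\ge2}L^2(0,\ell_j)$.

**Lemma 8.** For every generalized HCF there are an isomorphism $\mathcal T:\mathcal X\to\mathcal H$ and a bounded operator $\mathcal S$, with values in the first factor of $\mathcal H$, such that

$$\eta(\cdot,t)=\mathcal TX(t)+\mathcal S\big((v_2,\dots,v_m)(t+\cdot)|_{(0,\ell_1)}\big).\tag{13}$$

*Proof.* Since $v$ is a static feedback, solutions correspond bijectively to pairs $(X(0),v)$. By flatness and the triangular structure of (5), they also correspond bijectively to pairs $(\eta(\cdot,0),v)$. For $v=0$ this defines a bijection $\mathcal T$. It is bounded by (3) and the closed graph theorem.

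If $X(0)=0$, extend the solution by zero and evaluate (5) at negative times. This gives $\eta_j(\cdot,0)=0$ for $j\ge2$, and $y_1^{(n)}(t)=\sum_j(g_j*v_j)(t-\ell_1)$ for $t<\ell_1$. The latter formula defines $\mathcal S$. ∎

The lengths of an HCF are not unique, but they are constrained.

**Theorem 2 (Lengths).** Let (1) be exactly controllable.

(a) Every generalized HCF satisfies $\sum_i\ell_i=\tau$ and $\max_i\ell_i\ge T_{\min}$.

(b) If $m=2$, a generalized HCF exists for every $\ell_1\in(T_{\min},\tau)$ with $\ell_2=\tau-\ell_1$.

*Proof.* (a) By flatness, $y[s]$ is injective. So $\Delta(y)$ is a zero-free function of exponential type, that is, $\Delta(y)=ce^{-as}$ with real $a$. By (5),

$$\Delta(v)=s^ne^{(\ell_1+\dots+\ell_m)s}\Delta(y).$$

Since $v$ is a static feedback, $\|u\|_{L^2(0,1)}\lesssim\|X(0)\|+\|v\|_{L^2(0,1)}$. Applied to $e^{st}w$, this gives $|w|\lesssim|v[s]w|$ as $s\to+\infty$. Hence $|\Delta(v)|\asymp s^n$ there, and $a=\sum_i\ell_i$. As $s\to-\infty$, (4) gives $|w|\lesssim|s|^n|y[s]w|$. By Lemma 2(c), $|e^{\tau s}\Delta(y)|$ then lies between two powers of $|s|$. So $a=\tau$.

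Given $X_0$ and $\varepsilon>0$, extend the components of $\mathcal TX_0$ to a function $y$ with $y_1=0$ beyond $\ell_1+\varepsilon$ and $y_j=0$ beyond $\ell_j$ for $j\ge2$. Then $v_2=\dots=v_m=0$, so the corresponding solution starts at $X_0$ by (13). It vanishes from time $\max_i\ell_i+\varepsilon$ on. The free dynamics are invertible in the normalization of Section III-A, so the system is exactly controllable in that time.

(b) By Theorem 1, it suffices to show that $T_{\rm inj}\ge\tau-T$ for every $T\in(T_{\min},\tau)$. Choose $\varepsilon>0$ with $T-2\varepsilon>T_{\min}$, and let $b_1,b_2$ be the unit vectors.

Starting from rest, apply the input $\varepsilon^{-1}e^{st}b_i$ on $(0,\varepsilon)$ and zero on $(\varepsilon,2\varepsilon)$. Then return to rest at time $T$, using a fixed bounded linear choice of control. Let $w_i(s)\in E_s$ be the transform of this solution, evaluated at the same $s$. It is entire and bounded on strips. Its input component is $b_i+O(|e^{-\varepsilon s}|)$ for $\operatorname{Re}s\ge0$, and $O(|e^{-Ts}|)$ for $\operatorname{Re}s\le0$. By Lemma 2(b), $|w_i|\lesssim\max(1,|e^{-Ts}|)$.

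Define real symbols $h_i$ by $\Delta(k,h_i)=s^n\,kw_i$ for all $k\in E_s^*$, and put $\ell=\tau-T$. By Lemma 2(c), $|h_i|\lesssim\min(1,|e^{\ell s}|)$, and $h=(h_1,h_2)$ has a bounded inverse on a right half-plane. So $h$ is a static feedback, and $\tilde h=e^{-\ell s}h$ is an output with dead time $\ell$. For $X(0)=0$ it follows that

$$\|u\|_{L^2(0,\ell)}\lesssim\|h\|_{L^2(0,\ell)}=\|\tilde h\|_{L^2(\ell,2\ell)}\lesssim\|X(\ell)\|.$$

Hence $T_{\rm inj}\ge\ell$. ∎

## V. State feedback tracking controller

Connecting the subsystems of (5) in series gives a single-input system whose controller form contains no predictions.

**Theorem 3 (Reduction to one input).** Under the assumptions of Section II, system (1) is exactly controllable if and only if there are a static feedback $\tilde v$ and an isomorphism $\mathcal T_1:\mathcal X\to H^n(0,\tau)$ with the following property. For $\tilde v_1=\dots=\tilde v_{m-1}=0$, the state $\zeta=\mathcal T_1X$ obeys

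$$\partial_t\zeta=\partial_\theta\zeta\quad\text{on }(0,\tau),\qquad\partial_\theta^n\zeta(\tau,t)=\tilde v_m(t).\tag{14}$$

*Proof.* System (14) is exactly controllable, which proves one direction. For the other, take an HCF from Theorem 1. If $m=1$, Lemma 8 gives the claim.

Let $m\ge2$ and $\vartheta_j=\ell_1+\dots+\ell_j$. For a real gain $\mu$, set

$$\tilde v_1=v_1-\mu y_2,\qquad\tilde v_j=v_j-y_{j+1}\quad(1<j<m),\qquad\tilde v_m=v_m.$$

This is a static feedback, since $\Delta(\tilde v)=\Delta(v)$.

The kernel $\gamma=\sum_{j\ge2}g_j(\cdot+\vartheta_j-\ell_1)$ is supported in $[-\tau,0]$. For $q\in H^n_{\rm loc}[0,\infty)$, put

$$y_1=\mu q+\gamma*q,\qquad y_j=q^{(n)}(\cdot+\vartheta_{j-1})\quad(j\ge2).\tag{15}$$

By (5), the corresponding solution has $\tilde v_1=\dots=\tilde v_{m-1}=0$ and $\tilde v_m=q^{(n)}(\cdot+\tau)$. If $q=0$ on $(0,\tau)$, extend $q$ by zero to negative times. Then (15) gives a solution from rest with $\tilde v=0$ for $t<0$, so $X(0)=0$. Hence $X(t)=\mathcal J(q(t+\cdot)|_{(0,\tau)})$ with an operator $\mathcal J$, which is bounded by (4).

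It remains to show that $\mathcal J$ is bijective. Identify $H^n(0,\tau)$ with the space $V$ of all $q$ such that $q^{(n)}=0$ beyond $\tau$. Convolution with $\gamma$ is bounded on $V$. It is also bounded on $L^2(\ell_1,\tau)$, with functions extended by zero to the right. Choose $\mu$ so large that $\mu+\gamma*$ is invertible on both spaces.

Each state is the initial value of exactly one solution with $\tilde v=0$. For this solution, (5) shows that $y_j=p(\cdot+\vartheta_{j-1})$, $j\ge2$, with a single function $p\in L^2(\ell_1,\tau)$. It also shows that $y_1^{(n)}=\mu p+\gamma*p$ beyond $\ell_1$. Thus $y_1\in V$, and $y_1=\mu q+\gamma*q$ for exactly one $q\in V$. Invertibility on $L^2(\ell_1,\tau)$ gives $p=q^{(n)}$ there. So the solution has the form (15) for exactly one $q\in V$. Take $\mathcal T_1=\mathcal J^{-1}$. ∎

To describe the possible error dynamics, call a $C_0$-semigroup on $H^k(0,\ell)$ a *delay dynamics* if its orbits have the form $q(t+\cdot)$ with $q\in H^k_{\rm loc}[0,\infty)$. The neutral equations used in [5], [6] and [9] are examples:

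$$q^{(k)}(t+\ell)+\int_{[0,\ell)}q^{(k)}(t+\theta)\,d\alpha(\theta)+\sum_{i<k}a_iq^{(i)}(t)=0,\tag{16}$$

where $\alpha$ is a finite measure.

A $C_0$-semigroup on $\mathcal X$ is *assignable* if its orbits are solutions of (1) whose inputs depend continuously on $X(0)$ in $L^2_{\rm loc}$. The input is then a time-invariant feedback $u=\mathcal KX$, where $\mathcal K$ is an admissible observation operator for the closed loop [20].

**Theorem 4 (Assignment).** Let (1) be exactly controllable. Each of the following is similar to an assignable semigroup:

(a) any direct sum of delay dynamics on the factors of $\mathcal H$, for the lengths of any generalized HCF;

(b) any delay dynamics on $H^n(0,\tau)$.

In particular, let $n=0$, and let $(s_k)$ be closed under conjugation and such that $(e^{s_k\theta})$ is a Riesz basis of $L^2(0,\tau)$. Then some assignable closed loop has exactly the eigenvalues $s_k$ and a Riesz basis of eigenvectors.

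*Proof.* (a) Each orbit $\eta(\cdot,t)$ defines a flat output, and hence a solution. By (4), this solution depends continuously on $\eta(\cdot,0)$. For $j\ge2$, the future of $v_j$ is determined by $\eta_j(\cdot,t)$. So (13) becomes $\mathcal TX=(I-\mathcal N)\eta$, where the bounded operator $\mathcal N$ maps $(\eta_2,\dots,\eta_m)$ into the first factor. Since $\mathcal N^2=0$, the map $\eta\mapsto X$ is an isomorphism.

(b) The orbits solve (14) with $\tilde v_m=q^{(n)}(\cdot+\tau)$, so Theorem 3 applies. For the last statement, use the delay dynamics $q(t)=\sum_kc_ke^{s_kt}$ with $(c_k)\in\ell^2$. ∎

For tracking, choose a reference $y_{\rm r}$ and compute $(X_{\rm r},u_{\rm r})$ from (12). The law

$$u=u_{\rm r}+\mathcal K(X-X_{\rm r})$$

then imposes the chosen dynamics on the error. For decoupled equations (16), $\mathcal K$ is obtained as in [9]. One solves (5b) and (5c) for $v$ and computes the predictions from the closed-loop equations for $\eta_2,\dots,\eta_m$.

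## VI. Examples

*The Timoshenko beam.* The beam in [9] has $m=2$, $n=0$ and transport times $\tau_1<\tau_2$ in each direction. Thus $\tau=2\tau_1+2\tau_2$, and $T_{\min}=2\tau_2$ by [21]. By Theorem 2, the larger length $2\tau_2$ found in [9] is the smallest possible, and every value in $(2\tau_2,\tau)$ also occurs. By Theorem 4, for any real $\beta$ the closed loop can be given the single row of eigenvalues $-\beta+i\pi k/(\tau_1+\tau_2)$, $k\in\mathbb Z$. This holds whether or not $\tau_1/\tau_2$ is rational.

*Predictions cannot be dropped from Theorem 1.* Suppose all $g_j$ are supported in $[0,\ell_j]$. Then $\mathcal S=0$ in (13), and $\mathcal T\mathcal R_T$ consists of all $\eta$ with $\eta_i=0$ on $(0,\ell_i-T)$. So every $\mathcal R_T$ is closed.

Now consider

$$\partial_tx_1=\partial_zx_1,\qquad\partial_tx_2=\tfrac12\partial_zx_2+\frac{x_1}{1+z},\qquad x(1,t)=u(t).$$

Its solution satisfies

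$$x_1(z,0)=u_1(z-1),\qquad x_2(z,0)=u_2(2z-2)+2\int_z^1\frac{u_1(2z-\zeta-1)}{1+\zeta}\,d\zeta,$$

so it is exactly controllable in time 2. Intersect $\mathcal R_{3/2}$ with the closed subspace where $x_1=0$ on $(0,1)$ and $x_2=0$ on $(1/4,1)$. The result is the range of

$$p\mapsto2\int_0^{1/2}\frac{p(r)}{1+2z+r}\,dr,\qquad z\in(0,1/4),$$

with $p(r)=u_1(-1-r)$. This operator is compact. It has infinite rank because Cauchy determinants do not vanish. So its range is not closed, and every HCF of this system in the sense of Definition 2 contains input predictions.

## VII. Concluding remarks

For the class (1), three properties coincide, as they do for linear ODEs: exact controllability, the existence of a generalized controller form, and reducibility to a single chain by static feedback. The design of [9] therefore does not depend on full actuation or on ordered velocities.

Two questions remain open. First, the selection in Lemma 5 is not explicit, and we do not know whether the kernels can always be chosen as measures. Second, Theorem 2 does not settle the endpoint $\ell_1=T_{\min}$, and for $m\ge3$ the full set of possible lengths is not determined.

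## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Parametrize $x_j$ by the travel time $\theta$ from its inflow boundary. For small $\varepsilon$, integration along characteristics gives

$$\|x_j(\theta,t)-x_j^{\rm in}(t-\theta)\|_{L^2(0<\theta<\varepsilon)}\lesssim\varepsilon\sup_{[t-\varepsilon,t]}\|X\|.\tag{17}$$

Let $X(0)=0$. In the same way, and by (2), $x^{\rm out}$ and $\xi$ are $O(\sqrt\varepsilon)\|u\|$ in $L^2(0,\varepsilon)$. So (1b) and (17) yield

$$\|Bu\|_{L^2(0,\varepsilon)}\lesssim\|X(\varepsilon)\|+\sqrt\varepsilon\,\|u\|_{L^2(0,\varepsilon)}.$$

Since $B$ is injective, $T_{\rm inj}>0$.

Suppose that $c^\top[Q\;\;B]=0$ with $c\ne0$. Then $c^\top x^{\rm in}=c^\top C\xi$, and (17) gives

$$\Big\|\sum_jc_jx_j(\cdot,T)\Big\|_{L^2(0,\varepsilon)}\lesssim\sqrt\varepsilon\,\sup_{[0,T]}\|X\|.$$

By exact controllability, the state $x_j=c_j1_{(0,\varepsilon)}$, $\xi=0$ can be reached at a fixed time $T$ with $\sup\|X\|\lesssim\|X(T)\|$. For this state, the left side is $\asymp\|X(T)\|$. This is a contradiction for small $\varepsilon$. ∎

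*Proof of Lemma 2.* We treat strips first and large real parts afterwards.

*Strips.* The matrix $i\operatorname{Im}(s)\Lambda^{-1}$ is skew-Hermitian. By Gronwall's inequality, $\Psi^{\pm1}$ are therefore bounded on strips, and $|w|\asymp|(\varphi(0),\xi,b)|$ there.

Given $(\beta,\zeta)\in\mathbb C^{N+n}$, choose an affine function $c(z)$ such that $\psi=\Psi c$ has $\psi^{\rm in}=-\beta$ and $\psi^{\rm out}=0$. Put

$$x_0=s\psi-\Lambda\psi'-A\psi=-\Lambda\Psi c'.$$

Then $\|x_0\|\lesssim|\beta|$. Steer $(x_0,\zeta)$ to rest in a fixed time with a control of comparable norm, and take transforms over $t>0$. The function $\varphi=\hat x(\cdot,s)-\psi$ solves $\Lambda\varphi'=(s-A)\varphi$, and

$$P(s)\big(\varphi(0),\hat\xi(s),\hat u(s)\big)=(\beta,\zeta).$$

By (2), $P$ thus has right inverses that are bounded on strips. In particular, $\dim E_s=m$.

Fix $s_1$ at distance greater than 1 from the strip, and divide the last $n$ rows of $P$ by $s-s_1$. The resulting matrix $\tilde P$ is bounded and holomorphic near the strip. It also has bounded right inverses, because

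$$(0,(s-s_1)\zeta)=P(s)(0,\zeta,0)+(C\zeta,(F-s_1)\zeta).$$

If $U$ is such a right inverse at $s_0$, then $I-U(\tilde P(s)U)^{-1}\tilde P(s)$ maps $E_{s_0}$ onto $E_s$. For $s$ within a fixed distance of $s_0$, this map is close to the identity on $E_{s_0}$. This proves (a).

For a basis $(w_j)$ of $\ker\tilde P$ that is orthonormal in the coordinates $(\varphi(0),\xi,b)$,

$$|\det\operatorname{col}(\tilde P,h_1,\dots,h_m)|=\det(\tilde P\tilde P^*)^{1/2}\,|\det(h_iw_j)|.$$

This proves (c) on strips. The state estimate in (b) holds there because $\Psi$ is bounded.

*Large real parts.* Every solution of $\Lambda\varphi'=(s-A)\varphi$ satisfies

$$\big(|\varphi^-|^2-|\varphi^+|^2\big)'=2\operatorname{Re}s\sum_j\frac{|\varphi_j|^2}{|\lambda_j|}+O(|\varphi|^2).\tag{18}$$

The integral of the left side is $|\varphi^{\rm in}|^2-|\varphi^{\rm out}|^2$. As $\operatorname{Re}s\to+\infty$, this gives $\|\varphi\|\lesssim|\operatorname{Re}s|^{-1/2}|\varphi^{\rm in}|$. Variation of constants in each component then gives $|\varphi^{\rm out}|=o(|\varphi^{\rm in}|)$. As $\operatorname{Re}s\to-\infty$, the same holds with "in" and "out" interchanged. Moreover, $|\xi|\lesssim|w|/|s|$ by (1c). Together with (1b) and the invertibility of $Q$, these estimates prove (b).

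By (b), it suffices to check (c) for the functionals $h_iw=b_i$. In that case $e^{\tau^-s}\Delta$ is the determinant of the first two block columns of $P$. By the preceding estimates, it equals

$$s^n\det\Psi^{\rm in}\,(1+o(1))\quad(\operatorname{Re}s\to+\infty),$$

$$s^n\det\Psi^{\rm out}\,(\det(-Q)+o(1))\quad(\operatorname{Re}s\to-\infty).$$

Partition $\Psi$ according to $x^\mp$. Then $\det\Psi^{\rm in}=\det\Psi^{--}(1,s)$. For large $\operatorname{Re}s$ and $\varphi^+(0)=0$, (18) gives

$$|\varphi^-(z)|^2\ge|\varphi^+(z)|^2+|\varphi^-(0)|^2.$$

So $\Psi^{--}$ is invertible and $\|\Psi^{+-}(\Psi^{--})^{-1}\|\le1$. Liouville's formula now yields

$$\partial_z\log\det\Psi^{--}=s\sum_{\lambda_j>0}\lambda_j^{-1}+O(1).$$

Hence $|\det\Psi^{\rm in}|\asymp|e^{\tau^-s}|$. Interchanging the two parts gives $|\det\Psi^{\rm out}|\asymp|e^{-\tau^+s}|$ for large negative $\operatorname{Re}s$. This completes the proof of (c). ∎

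## References

[1] P. Brunovský, "A classification of linear controllable systems," *Kybernetika* 6 (1970), 173–188.

[2] M. Fliess, J. Lévine, P. Martin, P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *Int. J. Control* 61 (1995), 1327–1361.

[3] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Control* 13 (1968), 748–749.

[4] W. M. Wonham, "On pole assignment in multi-input controllable linear systems," *IEEE Trans. Automat. Control* 12 (1967), 660–665.

[5] D. L. Russell, "Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems," *J. Math. Anal. Appl.* 62 (1978), 186–225.

[6] F. Woittennek, J. Rudolph, "Controller canonical forms and flatness based state feedback for 1D hyperbolic systems," *IFAC Proc. Vol.* 45(2) (2012), 792–797.

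[7] S. Schmidt, N. Gehring, F. Woittennek, "Flatness-based design of state feedback controllers for heterodirectional hyperbolic systems," *IMA J. Math. Control Inform.*, as cited in [9].

[8] S. Ecklebe, F. Woittennek, "On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions," arXiv:2511.13546.

[9] S. Schmidt, N. Gehring, A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490.

[10] N. Gehring, "On the strict-feedback form of hyperbolic distributed-parameter systems," arXiv:2603.12779.

[11] Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, "Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems," arXiv:2310.04088.

[12] A. Braun, J. Auriol, L. Brivadis, "Stabilization of integral difference equations by solving a corona problem," arXiv:2603.18703, and "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060.

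[13] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, 1970.

[14] C. Martin, R. Hermann, "Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants," *SIAM J. Control Optim.* 16 (1978), 743–755.

[15] S. K. Donaldson, "Symplectic submanifolds and almost-complex geometry," *J. Differential Geom.* 44 (1996), 666–705.

[16] N. Alon, J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Chapter 5.

[17] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.* 76 (1962), 547–559.

[18] S. Treil, "The stable rank of the algebra $H^\infty$ equals 1," *J. Funct. Anal.* 109 (1992), 130–154.

[19] G. Bastin, J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.

[20] O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.

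[21] L. Hu, G. Olive, "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls," arXiv:1901.06005.
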